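# Minimax Accuracy of Regression Estimates Under Anticipating Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear regression with i.i.d. inputs of fixed dimension and a parameter in a fixed ball. The noise may depend arbitrarily on all past inputs and on the next $k$ inputs, but not on the current one. Its second moment given the inputs is at most $\sigma^2$. Let $k\to\infty$ and $k/n\to0$. For bounded inputs with nonsingular covariance, the minimax mean square error is asymptotic to $\sigma^2\Lambda^2k/n$. The constant $\Lambda$ depends only on the support of the inputs. It is a projection constant over the complex field, although the model is real. Stochastic approximation algorithms that use neither $k$ nor $\sigma$ approach this risk, while the standard algorithm in general does not. In dimensions one and two, $\Lambda^2$ is the value of an E-optimal design problem. In higher dimensions it can be smaller, by a factor whose infimum is $\pi/4$. For standard Gaussian inputs the risk has order $k/(n\ln k)$, and its constant is also found.

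## 1 Introduction

Random inputs make it possible to estimate regression parameters when the noise is biased, correlated or deterministic. The principle goes back to Fisher [1]. Goldenshluger and Polyak [2] and Granichin [3],[4] showed that stochastic approximation with centered inputs of covariance $\mathrm B$ then keeps the error covariance bound $\sigma^2\mathrm B^{-1}/n$ known for independent noise [5].

The model of [3] lets the noise depend on past inputs, but forbids dependence on the current input and on future ones. Some restriction on the current input $\phi_i$ is unavoidable, since the noise $\phi_i^Th$ imitates a change of the parameter. The restriction on future inputs is not needed for identifiability. It fails, for example, in a channel with unmodelled interference from the following symbols. We ask what accuracy remains when the noise can look $k$ steps ahead, and whether the algorithm of [3] is still optimal.

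We answer both questions with sharp constants for $1\ll k\ll n$, assuming i.i.d. bounded or standard Gaussian inputs and a bound on the conditional second moment of the noise. The input covariance no longer determines the accuracy. Theorem 1 gives the worst-case error of a family of algorithms that includes the standard one. Theorem 2 gives the minimax risk over all estimators for bounded inputs, and Theorem 3 gives sharp bounds for its constant in every dimension. Theorem 4 treats Gaussian inputs, for which the standard algorithm loses a factor of order $\ln k$. Theorem 5 is an exact finite-sample formula for a scalar parameter and unlimited anticipation.

The closest other work concerns randomized experiments with interference, where an outcome depends on the treatments of other units. Additive models of this kind appear in [6]. The general rate bound of [7] gives no convergence here, because all our outputs may depend on one common input. A central limit theorem for smooth interference on random graphs is proved in [8], and minimax bounds for network experiments in [9],[10]. These works concern binary treatments, for which the geometry of the input support plays no role. To our knowledge the constants below have not been obtained before.

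Three ideas are borrowed. The least favourable noise uses a multiplicative form of the parity strategy from hat guessing games [11]. The upper bound uses the asymptotic commutativity of averaged operators, familiar from mean-field theory [12]. The comparison in Theorem 3 is a form of the little Grothendieck inequality [13], and its constant occurs in the rank-constrained problem of [14]. The main new step is Lemma 1. It shows that when many noise values each miss their own input, multiplying complex phases is asymptotically their best strategy against a linear statistic.

## 2 Problem statement and assumptions

As in [3], the observations are

$$y_i=\phi_i^T(\theta+\zeta_i)+v_i,\qquad i=1,\dots,n,\tag{1}$$

with inputs $\phi_i\in\mathbf R^r$ and an unknown parameter $\theta$, $|\theta|\le\rho$. The dimension $r$ and the constants $0<\rho<\infty$, $\sigma>0$, $\sigma_\zeta\ge0$ are fixed. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm.

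**(A)** The inputs $\Phi=(\phi_i)_{i\ge1}$ are independent copies of a vector $\phi$ with known law, support $S$ and covariance matrix $\mathrm B>0$.

**(B)** There are a random element $U$ independent of $\Phi$ and measurable functions $f_i$ such that

$$v_i=f_i(U,\phi_1,\dots,\phi_{i-1},\phi_{i+1},\dots,\phi_{i+k}),\qquad \mathrm E\{v_i^2\mid\Phi\}\le\sigma^2\ \text{ a.s.}\tag{2}$$

The $\zeta_i$ are mutually independent functions of $U$ with $\mathrm E\zeta_i=0$ and $\mathrm E|\zeta_i|^2\le\sigma_\zeta^2$.

For $k=0$, formula (2) expresses the independence of noise and inputs assumed in [3]. Its moment condition then lies between conditions (Bi) and (Bii) of that paper.

The minimax risk is

$$R_{n,k}=\inf_{\hat\theta}\ \sup\ \mathrm E|\hat\theta-\theta|^2 .$$

The infimum is over all estimators based on $(\phi_i,y_i)_{i\le n}$. The supremum is over $|\theta|\le\rho$ and all noises satisfying (B). Unless stated otherwise, limits of risks are taken as

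$$k\to\infty,\qquad k/n\to0 .\tag{3}$$

For a function $\psi:S\to\mathbf R^r$ put

$$\|\psi\|_*=\max_{z\in\mathbf C^r,\,|z|=1}\mathrm E|z^T\psi(\phi)| .$$

For the set $S$ put

$$\Lambda(S)=\inf\Big\{\max_{z\in\mathbf C^r,\,|z|=1}\sum_j|z^Tb_j|\ :\ x_j\in S,\ b_j\in\mathbf R^r,\ \sum_jb_j=0,\ \sum_jb_jx_j^T=\mathrm I\Big\},\tag{4}$$

where the sums are finite. Interchanging two maxima gives

$$\max_{|z|=1}\sum_j|z^Tb_j|=\max_{p_j\in\mathbf C,\,|p_j|\le1}\Big|\sum_jp_jb_j\Big|,\tag{5}$$

and the right side is attained with all $|p_j|=1$. Thus $\Lambda(S)$ is the infimum of the norms, on bounded complex functions, of the finite linear rules that return the slope of every affine function. It decreases when $S$ grows, and $\Lambda(o+tS)=\Lambda(S)/t$ for $o\in\mathbf R^r$, $t>0$.

## 3 Estimation algorithms and their optimality

Call $\psi$ *admissible* if

$$\mathrm E\psi(\phi)=0,\qquad \mathrm E\psi(\phi)\phi^T=\mathrm I,\qquad \mathrm E|\psi(\phi)|^4(1+|\phi|)^4<\infty .$$

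Consider the algorithm

$$\theta_i=\theta_{i-1}-i^{-1}\psi(\phi_i)(\phi_i^T\theta_{i-1}-y_i),\qquad i=1,2,\dots,\tag{6}$$

with a fixed initial vector $\theta_0$. The *standard* algorithm of [3] has $\psi(x)=\mathrm B^{-1}(x-\mathrm E\phi)$.

**Theorem 1** *Let* **(A)** *and* **(B)** *hold and let $\psi$ be admissible.* **Then** *for algorithm (6), in the limit (3),*

$$\sup\mathrm E|\theta_n-\theta|^2\sim\sigma^2\|\psi\|_*^2\,\frac kn .$$

The main result says that no estimator improves on the family (6).

**Theorem 2** *Let* **(A)** *and* **(B)** *hold and let $S$ be bounded.* **Then**, *in the limit (3),*

$$R_{n,k}\sim\sigma^2\Lambda(S)^2\,\frac kn .$$

*For every $\eta>0$ there is a bounded admissible $\psi$, depending only on $\eta$ and the input law, with $\|\psi\|_*\le\Lambda(S)+\eta$.*

To evaluate $\Lambda$, introduce the E-optimal design value [15]

$$\lambda_*(S)=\max_\mu\lambda_{\min}(\operatorname{Cov}\mu),$$

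where $\mu$ runs over probability measures on $S$. Put $\kappa_1=1$ and, with $g\sim N(0,\mathrm I_r)$,

$$\kappa_r=\frac{\pi r}{4(\mathrm E|g|)^2}=\frac{\pi r}{8}\,\frac{\Gamma(r/2)^2}{\Gamma((r+1)/2)^2},\qquad r\ge2 .$$

Then $\kappa_2=1$, $\kappa_3=3\pi^2/32<1$, $\kappa_r>\pi/4$, and $\kappa_r\to\pi/4$ as $r\to\infty$.

**Theorem 3** *Let $S\subset\mathbf R^r$ be compact and not contained in an affine hyperplane.* **Then**

$$\frac{\kappa_r}{\lambda_*(S)}\le\Lambda(S)^2\le\frac1{\lambda_*(S)} .$$

*The lower bound is attained by the unit sphere and the unit ball, where $\Lambda^2=r\kappa_r$. The upper bound is attained by $\{-1,1\}^r$, where $\Lambda=1$.*

For Gaussian inputs the order of the risk changes.

**Theorem 4** *Let* **(A)** *and* **(B)** *hold with $\phi\sim N(0,\mathrm I_r)$.* **Then**, *in the limit (3),*

$$R_{n,k}\sim\sigma^2r\kappa_r\,\frac{k}{2n\ln k}.$$

*As $\delta\downarrow0$, the constant is approached by the estimates $n^{-1}\sum_{i\le n}\psi(\phi_i)y_i$ with*

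$$\psi(x)=\frac{r\,\mathbf 1\{|x|>L\}}{\mathrm E[\,|\phi|\mathbf 1\{|\phi|>L\}]}\,\frac{x}{|x|},\qquad L^2=2(1-\delta)\ln k .\tag{7}$$

With a scalar parameter and unlimited anticipation, a single observation is as good as the whole sample.

**Theorem 5** *Let* **(A)** *and* **(B)** *hold with $r=1$, $\mathbf P\{\phi=0\}=0$, $\sigma_\zeta=0$ and $k\ge n-1$, and let $\theta$ range over $\mathbf R$.* **Then** *for every $n$*

$$R_{n,k}=\sigma^2\,\mathrm E\min_{i\le n}\phi_i^{-2}.$$

*The estimate $y_j/\phi_j$, where $j$ maximizes $|\phi_j|$, is minimax.*

## 4 Proofs

We write $\psi_i=\psi(\phi_i)$. Besides the Gelfand representation of commutative $C^*$-algebras, two classical results are used.

*Minimax theorem* [16]. Let a continuous function on a product of convex sets, one of them compact, be convex in the first variable and concave in the second. Then the infimum over the first variable and the supremum over the second can be interchanged.

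*Van Trees inequality* [17]. In a Gaussian linear experiment, possibly with random design, with Fisher information matrix $\mathcal I$, every randomized estimator satisfies

$$\sup_{|\theta|\le\rho_0}\mathrm E|\hat\theta-\theta|^2\ge\operatorname{tr}\big(\mathcal I+\pi^2r\rho_0^{-2}\mathrm I\big)^{-1}.\tag{8}$$

This is the scalar inequality applied along the eigenvectors of $\mathcal I$, with independent $\cos^2$ priors on $[-\rho_0/\sqrt r,\rho_0/\sqrt r]$.

### 4.1 Upper bounds for the noise sum

**Lemma 1** *Let $\mathrm E|\psi(\phi)|^2<\infty$. There are numbers $\varepsilon_m\to0$, depending only on $\psi$ and the law of $\phi$, with the following property. Suppose that $U$ is independent of $\phi_1,\dots,\phi_m$, that each $v_i$ is a function of $U$ and $(\phi_j)_{j\le m,\,j\ne i}$, and that $\mathrm E\{v_i^2\mid\phi_1,\dots,\phi_m\}\le1$. Then*

$$\mathrm E\Big|\frac1m\sum_{i=1}^m\psi_iv_i\Big|^2\le\|\psi\|_*^2+\varepsilon_m .$$

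*Proof.* Choose an arbitrary such system for each $m$ and put $h=m^{-1}\sum_i\psi_iv_i$. It suffices to show that $\limsup_m\|h\|_2\le\|\psi\|_*$.

Replacing $\psi$ by $\psi\mathbf 1\{|\psi|\le C\}$ does not increase $\|\psi\|_*$, and it changes $h$ by at most $\|\psi\mathbf 1\{|\psi|>C\}\|_2$ in $L^2$. So we may assume $|\psi|\le C$. Then

$$\mathrm E\{|h|^2\mid\phi_1,\dots,\phi_m\}\le C^2 .\tag{9}$$

*Step 1: passage to an operator.* Let $\mathcal H_m$ be the complex $L^2$ space of functions of $(U,\phi_1,\dots,\phi_m)$, and let $\mathrm E_i$ denote integration over $\phi_i$. For $a,b\le r$ define

$$G_{ab}f=\frac1m\sum_{i=1}^m\psi^{(a)}(\phi_i)\,\mathrm E_i\big[\psi^{(b)}(\phi_i)f\big],$$

where superscripts denote coordinates. The block operator $G=(G_{ab})$ on $\mathcal H_m^r$ is positive, because

$$\langle f,Gf\rangle=m^{-1}\sum_i\|\mathrm E_i[\psi_i^Tf]\|_2^2 .$$

Since $v_i$ does not depend on $\phi_i$,

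$$\|h\|_2^2=\frac1m\sum_i\mathrm E\big[v_i\,\mathrm E_i[\psi_i^Th]\big]\le\langle h,Gh\rangle^{1/2}.$$

Hölder's inequality for the spectral measure gives $\langle h,Gh\rangle^\ell\le\|h\|_2^{2\ell-2}\langle h,G^\ell h\rangle$ for every integer $\ell\ge1$. Therefore

$$\|h\|_2^{2\ell+2}\le\langle h,G^\ell h\rangle .\tag{10}$$

*Step 2: reduction to finitely many directions.* Fix $\delta\in(0,1)$. A sufficiently fine finite net $Z$ of the unit sphere of $\mathbf C^r$ satisfies $(1-\delta)\|A\|\le\max_{z\in Z}z^TA\bar z$ for all Hermitian matrices $A\ge0$. Hence

$$A^\ell\le(1-\delta)^{-\ell}\sum_{z\in Z}(z^TA\bar z)^\ell\,\mathrm I .\tag{11}$$

We transfer (11) to $G$. We have $\|G_{ab}\|\le C^2$ and $G_{ab}^*=G_{ba}$. Summands with different $i$ act on different variables and commute. Consequently

$$\|G_{ab}G_{cd}-G_{cd}G_{ab}\|\le2C^4/m .$$

Let $\mathcal Q$ be the $C^*$-algebra of bounded sequences of operators on the spaces $\mathcal H_m$, modulo sequences tending to zero in norm. The classes of the $G_{ab}$ and the identity generate a commutative $C^*$-subalgebra of $\mathcal Q$. It is isomorphic to the algebra of continuous functions on a compact space.

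The class of $G$ is positive, so it is represented by a matrix function that is positive semidefinite at every point. Inequality (11) holds for this function pointwise, and hence in the algebra of $r\times r$ matrices over $\mathcal Q$.

Put $G_z=\sum_{a,b}z_aG_{ab}\bar z_b$, acting on each coordinate of $\mathcal H_m^r$. We have shown that the negative part of $(1-\delta)^{-\ell}\sum_zG_z^\ell-G^\ell$ tends to zero in norm. For fixed $\ell$ and $m\to\infty$ this gives

$$\langle h,G^\ell h\rangle\le(1-\delta)^{-\ell}\sum_{z\in Z}\langle h,G_z^\ell h\rangle+o(1).\tag{12}$$

*Step 3: one direction.* Note that

$$G_zf=m^{-1}\sum_i(z^T\psi_i)\,\mathrm E_i\big[\overline{z^T\psi_i}\,f\big].$$

Expand $\langle h,G_z^\ell h\rangle$ as an average over $m^\ell$ tuples of indices. Tuples with a repetition contribute $O(1/m)$. A tuple of distinct indices, forming a set $J$, contributes

$$\Big\|\mathrm E_J\Big[h\prod_{i\in J}\overline{z^T\psi_i}\Big]\Big\|_2^2,$$

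where $\mathrm E_J$ integrates over $(\phi_i)_{i\in J}$. By (9), for almost every value of these inputs the $L^2$ norm of $h$ in the remaining variables is at most $C$. Minkowski's integral inequality therefore bounds the contribution by

$$C^2(\mathrm E|z^T\psi(\phi)|)^{2\ell}\le C^2\|\psi\|_*^{2\ell}.$$

Together with (10) and (12) this yields

$$\limsup_m\|h\|_2^{2\ell+2}\le|Z|\,C^2(1-\delta)^{-\ell}\|\psi\|_*^{2\ell}.$$

The net $Z$ does not depend on $\ell$. Take roots, let $\ell\to\infty$, and then let $\delta\to0$. ∎

**Lemma 2** *Let (2) hold, $\mathrm E\psi(\phi)=0$ and $\mathrm E|\psi(\phi)|^2<\infty$. Set $v_i=0$ for $i>n$. Let $Y_1,\dots,Y_{\lceil n/m\rceil}$ be the sums of $\psi_iv_i$ over consecutive groups of $m$ indices. Then*

$$\mathrm E\Big|\sum_{i\le n}\psi_iv_i\Big|^2\le\Big(\frac km+2\Big)\sum_s\mathrm E|Y_s|^2 .$$

*Proof.* Let $\mathcal F_t$ be generated by $U,\phi_1,\dots,\phi_t$. The operators $D_t=\mathrm E\{\cdot\mid\mathcal F_t\}-\mathrm E\{\cdot\mid\mathcal F_{t-1}\}$ are mutually orthogonal projections. The vector $\psi_iv_i$ is $\mathcal F_{i+k}$-measurable and $\mathrm E_i[\psi_iv_i]=0$. Hence

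$$\psi_iv_i=\sum_{t=i}^{i+k}D_t(\psi_iv_i).$$

For a given $t$, the indices $t-k,\dots,t$ meet at most $k/m+2$ groups. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_sY_s\Big\|_2^2=\sum_t\Big\|\sum_sD_tY_s\Big\|_2^2\le\Big(\frac km+2\Big)\sum_{s,t}\|D_tY_s\|_2^2=\Big(\frac km+2\Big)\sum_s\|Y_s\|_2^2 .\qquad∎$$

### 4.2 The least favourable noise

A *phase kernel* is a finite convex combination

$$K(x,x')=\sum_sw_s\operatorname{Re}\big(p_s(x)\overline{p_s(x')}\big),$$

where the $p_s$ are complex Borel functions with $|p_s|\equiv1$. Split $\{1,\dots,n\}$ into $N=\lceil n/(k+1)\rceil$ consecutive blocks of length $k+1$, the last possibly shorter.

**Lemma 3** *For every phase kernel $K$ there is a noise $(u_i)$ satisfying (2) with $\sigma=1$ which, given $\Phi$, is centered Gaussian with the following covariance. If $i,j$ lie in one block, then $\mathrm E\{u_iu_j\mid\Phi\}=K(\phi_i,\phi_j)$. Otherwise this covariance is zero.*

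*Proof.* For each block $J$ and each $s$ take a complex variable $\xi_{J,s}$. All real and imaginary parts are independent standard normal variables, independent of $\Phi$. For $i\in J$ put

$$u_i=\sum_s\sqrt{w_s}\,\operatorname{Re}\Big(\xi_{J,s}\prod_{j\in J,\ j\ne i}\overline{p_s(\phi_j)}\Big).$$

This has the form (2). For constants $a,b\in\mathbf C$ we have $\mathrm E[\operatorname{Re}(\xi a)\operatorname{Re}(\xi b)]=\operatorname{Re}(a\bar b)$. If $a$ and $b$ are the products belonging to $i$ and $j$, the common factors cancel and $a\bar b=p_s(\phi_i)\overline{p_s(\phi_j)}$. ∎

**Lemma 4** *Let $S$ be compact and not contained in an affine hyperplane, and let $\eta>0$. There are a phase kernel $K$, a vector $c$ and a matrix $Q>0$ with $\operatorname{tr}Q\ge\Lambda(S)^2-\eta$ such that*

$$K(x,x')-(x-c)^TQ(x'-c)\tag{13}$$

*is a positive semidefinite kernel on $S$. If $S=-S$, one can take $c=0$.*

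*Proof.* Fix $\delta\in(0,1)$. Take a sufficiently fine finite net in $S$ and dilate it by the factor $1+\delta$ about an interior point of $\operatorname{conv}S$. This gives a set $F=\{x_1,\dots,x_M\}$ with $S\subset\operatorname{conv}F$ and $\Lambda(F)\ge\Lambda(S)/(1+\delta)$.

Let $\mathcal T$ be the affine set of matrices $T=(b_1,\dots,b_M)$ satisfying the constraints in (4) for $F$. Let $\mathcal K$ be the convex hull of the matrices $\operatorname{Re}(pp^*)$ with $p\in\mathbf C^M$ and all $|p_j|=1$. It is compact, and averaging over sign vectors shows that it contains the identity. By (5) and the minimax theorem,

$$\Lambda(F)^2=\inf_{T\in\mathcal T}\max_{V\in\mathcal K}\operatorname{tr}TVT^T=\max_{V\in\mathcal K}\inf_{T\in\mathcal T}\operatorname{tr}TVT^T .$$

Mixing a maximizer with the identity gives a positive definite $V\in\mathcal K$ such that $\operatorname{tr}TVT^T\ge(1-\delta)\Lambda(F)^2$ for all $T\in\mathcal T$.

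Let $\mathbf 1$ be the vector of ones, and put

$$c=\frac{\sum_j(V^{-1}\mathbf 1)_jx_j}{\mathbf 1^TV^{-1}\mathbf 1}.$$

The matrix $X$ with rows $(x_j-c)^T$ has rank $r$ and satisfies $X^TV^{-1}\mathbf 1=0$. Put $Q=(X^TV^{-1}X)^{-1}$. The matrix $T=QX^TV^{-1}$ belongs to $\mathcal T$, and $TVT^T=Q$. Thus

$$\operatorname{tr}Q\ge(1-\delta)(1+\delta)^{-2}\Lambda(S)^2,$$

which suffices for small $\delta$. Moreover $V\ge XQX^T$, because $V^{-1/2}XQX^TV^{-1/2}$ is an orthogonal projection.

It remains to pass from $F$ to $S$. A triangulation of $\operatorname{conv}F$ gives Borel probability vectors $\alpha(x)$ with $\sum_j\alpha_j(x)x_j=x$. Write $V=\sum_sw_s\operatorname{Re}(p^{(s)}p^{(s)*})$ as a finite convex combination and put $a_s(x)=\alpha(x)^Tp^{(s)}$. Then $|a_s|\le1$, and the kernel

$$\sum_sw_s\operatorname{Re}\big(a_s(x)\overline{a_s(x')}\big)-(x-c)^TQ(x'-c)=\alpha(x)^T(V-XQX^T)\alpha(x')$$

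is positive semidefinite.

Let $d_s=\mathrm i\,(a_s/|a_s|)\sqrt{1-|a_s|^2}$, with $a_s/|a_s|=1$ at zeros of $a_s$. The functions $a_s\pm d_s$ have modulus one. The average of their two kernels is the kernel of $a_s$ plus the positive semidefinite kernel of $d_s$. Giving them weights $w_s/2$ defines the required $K$.

If $S=-S$, average $K(x,x')$ and $K(-x,-x')$. The result dominates the kernel $x^TQx'+c^TQc$, and hence $x^TQx'$. ∎

### 4.3 Proof of Theorem 1

Here $C$ denotes constants independent of $n$, $k$, $\theta$ and the noise. Put $e_i=\theta_i-\theta$. We first show that

$$\Big\|ne_n-\sum_{i\le n}\psi_iv_i\Big\|_2\le C\sqrt n .\tag{14}$$

Let $A_i=\psi_i\phi_i^T$ and $\tilde v_i=v_i+\phi_i^T\zeta_i$, so that $e_i=(\mathrm I-A_i/i)e_{i-1}+\psi_i\tilde v_i/i$. Put $H_i=\sum_{j\le i}(A_j-\mathrm I)$. Multiplication by $i$ and summation by parts give

$$ne_n=\sum_{i\le n}\psi_i\tilde v_i-H_ne_n+\sum_{i\le n}H_i(e_i-e_{i-1}).\tag{15}$$

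Since $\mathrm EA_i=\mathrm I$ and $A_i$ has a finite fourth moment, $\|H_i\|_4\le C\sqrt i$. For the same reason, every fixed vector $x$ satisfies

$$\mathrm E|x-A_ix/i|^4\le(1-4/i+C/i^2)|x|^4 .$$

By independence, the products $P_{ij}=(\mathrm I-A_i/i)\cdots(\mathrm I-A_{j+1}/(j+1))$, with $P_{ii}=\mathrm I$, satisfy $\|P_{ij}\|_4\le C(j+1)/(i+1)$.

Write $[X]=(\mathrm E\{|X|^2\mid\Phi\})^{1/2}$ and $a_i=|\psi_i|(1+|\phi_i|)$. Solving the recursion gives

$$[e_i]\le Z_i:=C\Big(\|P_{i0}\|+\sum_{j=1}^i\|P_{ij}\|a_j/j\Big).$$

Here $a_j$ is independent of $P_{ij}$, so $\|Z_i\|_4\le C$. Also

$$[e_i-e_{i-1}]\le Ca_i(Z_{i-1}+1)/i .$$

The right side has $L^4$ norm at most $C/i$, because $a_i$ and $Z_{i-1}$ are independent.

The matrices $H_i$ are functions of $\Phi$, so $\|H_iX\|_2\le\|H_i\|_4\|[X]\|_4$. Hence the last two terms of (15) are $O(\sqrt n)$ in $L^2$. So is the sum $\sum_iA_i\zeta_i$, whose terms are orthogonal. This proves (14).

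For every fixed $m$, apply Lemma 1 to each group of Lemma 2, including the inputs outside the group in $U$. We obtain

$$\mathrm E\Big|\sum_{i\le n}\psi_iv_i\Big|^2\le\sigma^2(\|\psi\|_*^2+\varepsilon_m)(k+2m)(n+m).$$

Together with (14) this gives the upper bound, on passing to the limit (3) and then letting $m\to\infty$.

For the lower bound, let $z$ attain $\|\psi\|_*$. Choose $p$ with $|p|\equiv1$ and $p(x)z^T\psi(x)=|z^T\psi(x)|$. Then $|\mathrm Ep(\phi)\psi(\phi)|\ge\|\psi\|_*$. Take $v_i=\sigma u_i$, with $u_i$ from Lemma 3 for the kernel of $p$. By Jensen's inequality,

$$\mathrm E\Big|\sum_{i\le n}\psi_iv_i\Big|^2=\sigma^2\sum_J\mathrm E\Big|\sum_{i\in J}p(\phi_i)\psi_i\Big|^2\ge\sigma^2\Big\lfloor\frac n{k+1}\Big\rfloor(k+1)^2\|\psi\|_*^2 .$$

Apply (14) again. ∎

### 4.4 Proof of Theorem 2

*Upper bound.* Take a family $(x_j,b_j)$ that nearly attains (4), merging repeated points. Let $O_j$ be disjoint small balls centered at the $x_j$. They have positive probability because $x_j\in S$. The function

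$$\psi^0=\sum_jb_j\mathbf 1_{O_j}/\mathbf P\{\phi\in O_j\}$$

has mean zero, and $D=\mathrm E\psi^0(\phi)\phi^T$ tends to $\mathrm I$ as the balls shrink. Thus $\psi=D^{-1}\psi^0$ is admissible, and

$$\|\psi\|_*\le\|D^{-1}\|\max_{|z|=1}\sum_j|z^Tb_j|.$$

This proves the last assertion of the theorem. The upper bound follows from Theorem 1.

*Lower bound.* Take $K,c,Q$ from Lemma 4 and the corresponding $u_i$ from Lemma 3. Fix $0<\tau<\sigma$ and $0<\rho_0\le\rho$ with $\tau^2+|c|^2\rho_0^2\le\sigma^2$. For $|\theta|\le\rho_0$, the noises $\zeta_i=0$ and $v_i=\tau u_i-c^T\theta$ satisfy (B).

By (13), without changing the joint law of inputs and noise we may write

$$u_i=(\phi_i-c)^Tg_J+\tilde u_i,\qquad i\in J .$$

Here the $g_J\sim N(0,Q)$ are independent of each other and of $(\Phi,\tilde u)$. Given $\Phi$, the vector $\tilde u$ is centered Gaussian, with covariance (13) within blocks and zero between blocks. Then

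$$y_i=(\phi_i-c)^T(\theta+\tau g_J)+\tau\tilde u_i .$$

The data can therefore be simulated, without knowledge of $\theta$, from the $N$ vectors $\theta+\tau g_J$. Their Fisher information is $N\tau^{-2}Q^{-1}$. Since $N\to\infty$, inequality (8) gives

$$R_{n,k}\ge(1-o(1))\,\tau^2\operatorname{tr}Q/N .$$

Let $\tau\uparrow\sigma$ and $\eta\downarrow0$. ∎

### 4.5 Proof of Theorem 3

Let $\omega$ be uniform on the unit sphere and put $\beta=\sqrt{\kappa_r/r}$. We first check that

$$\max_{z\in\mathbf C^r,\,|z|=1}\mathrm E|z^T\omega|=\beta .\tag{16}$$

For $r=1$ this is clear. For $r\ge2$ we have $\mathrm E|z^Tg|=\mathrm E|g|\,\mathrm E|z^T\omega|$. The quadratic form $|z^Tg|^2$ has trace one and rank at most two. So it has the law of $tg_1^2+(1-t)g_2^2$ for some $t\in[0,1]$. The mean of its square root is concave in $t$ and symmetric about $1/2$. The maximum is therefore $\sqrt\pi/2$, attained at $z=(1,\mathrm i,0,\dots,0)^T/\sqrt2$. This proves (16).

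*Upper bound.* By Carathéodory's theorem, $\lambda_*$ is attained by a measure with finitely many atoms $x_j$ and masses $\mu_j$. Denote its mean by $\bar x$ and its covariance by $\mathrm B_*$. The vectors $b_j=\mu_j\mathrm B_*^{-1}(x_j-\bar x)$ are feasible in (4). By the Cauchy–Schwarz inequality,

$$\Big(\sum_j|z^Tb_j|\Big)^2\le z^T\mathrm B_*^{-1}\bar z\le1/\lambda_* .$$

*Lower bound.* Let $W$ run over positive semidefinite matrices of trace one, and $c$ over $\operatorname{conv}S$. The function

$$\operatorname{tr}(W\operatorname{Cov}\mu)=\min_c\int(x-c)^TW(x-c)\,d\mu$$

is linear in $W$ and concave in $\mu$. Two applications of the minimax theorem give

$$\lambda_*=\min_W\min_c\max_{x\in S}(x-c)^TW(x-c).$$

For minimizing $W$ and $c$ put $Q=W/\lambda_*$. For any family feasible in (4), the vectors $s_j=Q^{1/2}(x_j-c)$ satisfy $|s_j|\le1$ and $\sum_jb_js_j^T=Q^{1/2}$.

Let $z$ be a maximizer in (16) multiplied by a Haar distributed matrix from $O(r)$. The random variables $\sqrt r\,z_1,\dots,\sqrt r\,z_r$ are orthonormal. Put $p_z(s)=|s|\,z^Ts/|z^Ts|$, or zero if $z^Ts=0$.

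The vector $\mathrm E[p_z(s)\bar z]$ is fixed by all orthogonal maps that fix $s$, and its scalar product with $s$ is $\beta|s|^2$. Hence it equals $\beta s$. Bessel's inequality now gives

$$\mathrm E\Big|\sum_jp_z(s_j)b_j\Big|^2\ge r\beta^2\Big\|\sum_jb_js_j^T\Big\|_{\rm HS}^2=\kappa_r\operatorname{tr}Q=\frac{\kappa_r}{\lambda_*}.$$

Since $|p_z(s_j)|\le1$, the lower bound follows from (5).

*Equality cases.* The unit sphere and ball have $\lambda_*=1/r$, so $\Lambda^2\ge r\kappa_r$ for both. For inputs uniform on the sphere, $\psi(x)=rx$ is admissible and $\|\psi\|_*^2=r\kappa_r$ by (16). Theorems 1 and 2 give $\Lambda^2\le r\kappa_r$ for the sphere, and monotonicity gives it for the ball.

For $\{-1,1\}^r$ we have $\lambda_*=1$, so $\Lambda\le1$. Taking $z$ to be the first basis vector in (4) gives $\Lambda\ge1$. ∎

### 4.6 Proof of Theorem 4

*Upper bound.* Fix $\delta\in(0,1)$ and take $\psi$ from (7). It satisfies $\mathrm E\psi(\phi)=0$ and $\mathrm E\psi(\phi)\phi^T=\mathrm I$. Standard tail estimates give

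$$q:=\mathbf P\{|\phi|>L\}=k^{-1+\delta+o(1)},\qquad \mathrm E[|\phi|^2\mathbf 1\{|\phi|>L\}]=O(L^2q).$$

The expectation in the denominator of (7) is at least $Lq$.

Use groups of size $m=\lceil\sqrt{k/q}\rceil$ in Lemma 2. Then $m=o(k)$ and $mq\to\infty$. Fix a group and condition on the lengths of all inputs. Let $\nu$ be the number of inputs in the group with length above $L$. Their directions are independent and uniform on the sphere.

Apply Lemma 1 to these $\nu$ directions and the fixed function $\omega\mapsto r\omega$, including all other directions in $U$. By (16),

$$\mathrm E|Y_s|^2\le\frac{\sigma^2}{L^2q^2}\,\mathrm E\big[\nu^2(r\kappa_r+\varepsilon_\nu)\big]=\frac{\sigma^2m^2}{L^2}\,(r\kappa_r+o(1)),$$

where $\varepsilon_0=0$. The last step holds because $\nu$ is binomial with mean $mq\to\infty$ and the sequence $(\varepsilon_j)$ does not depend on $k$. Lemma 2 gives

$$\mathrm E\Big|\frac1n\sum_{i\le n}\psi_iv_i\Big|^2\le\sigma^2(r\kappa_r+o(1))\frac{k}{nL^2}.$$

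The rest of the estimation error is

$$n^{-1}\sum_i\big[(\psi_i\phi_i^T-\mathrm I)\theta+\psi_i\phi_i^T\zeta_i\big].$$

Its terms are orthogonal, so its mean square is $O(1/(nq))=o(k/(nL^2))$. Let $\delta\downarrow0$.

*Lower bound.* Now put $L^2=2(1+\delta)\ln k$ and $\phi_i^\circ=\phi_i\mathbf 1\{|\phi_i|\le L\}$. Apply Lemma 4 to the unit ball, with $c=0$. By Theorem 3, $\operatorname{tr}Q\ge r\kappa_r-\eta$.

Construct $u_i$ by Lemma 3, evaluating the kernel at the points $\phi_i^\circ/L$. Take $\zeta_i=0$ and $v_i=\tau u_i+\tau'\chi_i$. Here the $\chi_i$ are further independent standard normal variables, $\tau,\tau'>0$, and $\tau^2+\tau'^2=\sigma^2$. As in Section 4.4, the data have the law of

$$y_i=\phi_i^{\circ T}(\theta+\tau g_J/L)+\tau\tilde u_i+\big[(\phi_i-\phi_i^\circ)^T\theta+\tau'\chi_i\big].$$

They can be simulated from the inputs, the vectors $\theta+\tau g_J/L$ and the bracketed terms. The Fisher information of these is

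$$\frac{NL^2}{\tau^2}Q^{-1}+\frac{n\,\mathrm E[|\phi|^2\mathbf 1\{|\phi|>L\}]}{r\tau'^2}\,\mathrm I .$$

The second coefficient is $nk^{-1-\delta+o(1)}=o(N)$. So (8) gives

$$R_{n,k}\ge(1-o(1))\,\tau^2\operatorname{tr}Q/(NL^2).$$

Let $\tau\uparrow\sigma$ and $\eta,\delta\downarrow0$. ∎

### 4.7 Proof of Theorem 5

Given $\Phi$, the proposed estimate has mean square error at most $\sigma^2\min_i\phi_i^{-2}$. This proves the upper bound.

For the lower bound, let $W$ be a Brownian motion independent of $\Phi$. Put

$$\Pi_i=\prod_{j\le n,\ j\ne i}\phi_j,\qquad v_i=\sigma W(\Pi_i^2)/\Pi_i .$$

This noise satisfies (2). Given $\Phi$, the variables $y_i/\phi_i$ are jointly Gaussian with mean $\theta$ and covariances $\sigma^2\min(\phi_i^{-2},\phi_j^{-2})$. They have the law of a Brownian motion started at $\theta$ and observed at the times $\sigma^2\phi_i^{-2}$. The earliest observation is therefore sufficient.

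For the prior $N(0,A)$, the Bayes risk is

$$\mathrm E\big(A^{-1}+\sigma^{-2}\max_i\phi_i^2\big)^{-1}.$$

Let $A\to\infty$ and use monotone convergence. ∎

## 5 Examples

In the detection experiment of [3] the input is uniform on $[0.5,1.5]$. Here $\lambda_*=1/4$, so the minimax risk under anticipating noise is asymptotically $4\sigma^2k/n$. The standard algorithm has $\psi(x)=12(x-1)$ and worst-case risk asymptotic to $9\sigma^2k/n$.

Now take $\psi$ proportional to $\operatorname{sign}(x-1)$ on the fraction $\delta$ of inputs nearest to the endpoints, and zero elsewhere. Its constant is $16/(2-\delta)^2$. Discarding nine observations in ten in this way lowers the constant from $9$ to about $4.43$.

The table compares four input laws with mean zero and $\mathrm B=\mathrm I$. For $k=0$ and $\sigma_\zeta=0$, the bound of [3] is the same for all four. The entries are asymptotic risks in the limit (3), in units of $\sigma^2k/n$. They follow from Theorems 1–4 and (16).

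| Input law | Standard algorithm | Minimax |
|---|---|---|
| Independent signs | $1$ | $1$ |
| Uniform on the sphere of radius $\sqrt r$ | $\kappa_r$ | $\kappa_r$ |
| Uniform in the ball of radius $\sqrt{r+2}$ | $\kappa_r\,r(r+2)/(r+1)^2$ | $\kappa_r\,r/(r+2)$ |
| Standard Gaussian | $2/\pi$ for $r=1$; $\pi/4$ for $r\ge2$ | $r\kappa_r/(2\ln k)$ |

The functional form of (2) matters. Let the inputs be uniform on the unit sphere of $\mathbf R^3$, and put $v_i=\sigma\phi_i^Tg_J$ in each block, with independent $g_J\sim N(0,\mathrm I)$. Each single $v_i$ is $N(0,\sigma^2)$ and statistically independent of the whole input sequence.

By the argument of Section 4.4, this noise forces a risk of at least $(3-o(1))\sigma^2k/n$. Under (2) the minimax constant is only $3\kappa_3=9\pi^2/32\approx2.78$. So noise values that are each independent of their own input can do strictly more harm than noise values generated without access to it.

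## 6 Conclusion

For bounded i.i.d. inputs and $1\ll k\ll n$, randomization still gives consistent estimates when the noise looks $k$ steps ahead. The best accuracy is determined by the complex projection constant (4) of the input support. It is approached by replacing the centered input in stochastic approximation with a suitable nonlinear function of the input. For Gaussian inputs, using only the largest inputs improves the order of the risk.

Three questions are not settled here. We do not determine the exact constant for a fixed $k$. Lemma 1 gives no rate for the approach to the limit. Finally, our least favourable noise is conditionally Gaussian, so for uniformly bounded noise the upper bounds remain valid but the minimax constant may be smaller.
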